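# How many boosting steps do local quasi-likelihood estimators need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Ueki and Fueda (2010) showed that one boosting step lowers the bias of the local constant quasi-likelihood estimator from $O(h^2)$ to $O(h^4)$. We study their algorithm with the kernel replaced, at each step, by arbitrary probability weights that depend only on the design, vanish beyond distance $h$ and are $O\{(nh)^{-1}\}$. For a scalar covariate, a quasi-uniform design and a smooth, strictly concave quasi-likelihood, we prove three results on the worst-case asymptotic bias: (a) one step cannot improve on the order $h^4$ unless the link is affine, and two steps cannot improve on $h^6$ in Poisson or logistic regression; (b) in every such model, four steps give bias $O(h^p)$ for any prescribed $p$ if the regression function has $p$ bounded derivatives; (c) the least number of steps that gives every order is exactly two for gamma regression with log link, and exactly three for Poisson and logistic regression.

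**Keywords** Bias reduction · Boosting · Generalized linear models · Local quasi-likelihood · Lower bound · Saturation

## 1 Introduction

A local constant quasi-likelihood fit needs only a scalar maximization and respects the range of the mean, but its bias is of order $h^2$, where $h$ is the bandwidth. Local polynomial fits have smaller bias, at the price of a maximization whose dimension grows with the degree (Fan et al. 1995). Ueki and Fueda (2010) kept the scalar problems and boosted the local constant fit on the link scale. They obtained bias $O(h^4)$ and variance $O\{(nh)^{-1}\}$ after one step, and left the later steps open.

The closest results on later steps concern least squares, where boosting iterates the twicing of Tukey (1977); see Bühlmann and Yu (2003) and Di Marzio and Taylor (2008). Park et al. (2009) proved that each step gains two orders for the Nadaraya–Watson estimator at interior points, provided that the regression function and the design density are smooth enough. The corresponding gain is known for iterated Boolean sums of Bernstein operators (Gonska and Zhou 1994). The limit of order two for a single positive operator goes back to Korovkin (1960).

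In these results a higher order costs more steps. They iterate one fixed smoother, however, and the algorithm does not require this. Its maximizations remain scalar and concave for any probability weights in the sense of Stone (1977). Such weights may be adjusted to the design, as in Hall et al. (1999), and may change between steps, as in Ghosal and Hooker (2018).

We determine what this freedom is worth when the weights are local, are of the same size as kernel weights, and do not use the responses. We assume a scalar covariate, a quasi-uniform design and a smooth, strictly concave quasi-likelihood. Our findings are as follows.

(a) At first the freedom gains nothing. The order $h^4$ of Ueki and Fueda is optimal for one step under every non-affine link, and $h^6$ is optimal for two steps in Poisson and logistic regression.

(b) Four steps reach every order that the smoothness of the regression function permits. This holds in all such models, up to the boundary and without smoothness of the design.

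(c) The optimal order jumps to infinity at the second step for gamma regression with log link, and at the third step for Poisson and logistic regression.

## 2 Boosting with general weights

### 2.1 Local constant quasi-likelihood estimators

Let $Y_1,\ldots,Y_n$ be independent responses at design points $X_1,\ldots,X_n\in[0,1]$, on which we condition. The mean of $Y_i$ is $m(X_i)$, where $m$ takes values in an open interval $I$. Given a link $g:I\to\mathbb R$ and a variance function $V$, we estimate $\eta=g(m)$ using a quasi-likelihood $Q$ with
$$\frac{\partial}{\partial m}Q(m,y)=\frac{y-m}{V(m)}.$$
The link is *canonical* if $g'V$ is constant.

Weights $w_i(x)$ are *admissible* if they do not depend on the responses or on $m$, and if for some constant $M$ and all large $n$,
$$0\le w_i(x)\le \frac{M}{nh},\qquad \sum_i w_i(x)=1,\qquad w_i(x)=0\ \text{ for }|X_i-x|>h .$$
The local constant estimator maximizes $\sum_iw_i(x)Q\{g^{-1}(\eta),Y_i\}$ and equals $g\{\sum_iw_i(x)Y_i\}$.

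### 2.2 The boosting algorithm

For each $b\ge0$, let $w_{bi}(x)$ be admissible weights.

**Algorithm 1** *Step 1 (initialization).* Put $\hat\eta_0(x)=g\{\sum_iw_{0i}(x)Y_i\}$.

*Step 2 (iteration).* For $b=1,2,\ldots$, put
$$\hat\eta_b(x)=\hat\eta_{b-1}(x)+\operatorname*{argmax}_{\delta\in\mathbb R}\sum_iw_{bi}(x)\,Q[g^{-1}\{\hat\eta_{b-1}(X_i)+\delta\},Y_i].$$

We call $\hat\eta_b$ the estimator after $b$ steps. If a required maximum is not attained, we set the estimate to zero. Nadaraya–Watson weights give Algorithm 2 of Ueki and Fueda (2010).

*Example 1* (gamma regression) $g(m)=\log m$ and $V(m)\propto m^2$.

*Example 2* (Poisson regression) $g(m)=\log m$ and $V(m)=m$.

*Example 3* (logistic regression) $g(m)=\log\{m/(1-m)\}$ and $V(m)=m(1-m)$.

Let $\eta_b$ be the output of Algorithm 1 when each $Y_i$ is replaced by $m(X_i)$. By *bias* we mean the asymptotic bias $\eta_b-\eta$. Proposition 1 shows that the rest of the error is $O_p\{(nh)^{-1/2}\}$.

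### 2.3 Choosing the updating term

Suppose that the current bias is constant on each set of a partition. Suppose also that each set has diameter at most $h$ and contains of order $nh$ design points. One step with equal weights on each set then removes the bias completely. It is therefore enough for the earlier steps to make the bias locally constant.

For the identity link this is easy. Rescale an interval of length $h$ to $[0,1]$, imagine a uniform design, and let $L_k$ be the orthonormal Legendre polynomials. The weight density
$$s\mapsto 1+\sum_{k=1}^{p-1}\{L_k(t)-L_k(t_0)\}L_k(s)$$
is positive for $t$ near $t_0$. It maps a polynomial $m$ of degree less than $p$ to $m(t)+\Delta$, where $\Delta=\int_0^1 m-m(t_0)$ does not depend on $t$.

With a nonlinear link, the bias $g\{m(t)+\Delta\}-g\{m(t)\}$ does depend on $t$. The weights must then cancel the nonlinear terms in the derivatives of $m$, at all levels of $m$ simultaneously. The question is how many steps this takes.

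## 3 Limits of bias reduction

Conditions (i)–(iii) are stated in the Appendix. They require a smooth, strictly concave quasi-likelihood, a design that is quasi-uniform at scale $h$ with $h\to0$ and $nh\to\infty$, and bounded fourth moments.

Fix a nondegenerate compact interval $J\subset I$. Let $\mathcal H_p$ consist of the $C^p$ functions $m:[0,1]\to J$ with $|m^{(k)}|\le1$ for $1\le k\le p$, and put $\mathcal H_\infty=\bigcap_p\mathcal H_p$. Let $T$ be a nondegenerate compact subinterval of $(0,1)$.

**Theorem 1** *Assume (i), (ii) and one of the following:*

*(a) $b=0$;*

*(b) $b=1$, and $g$ is not affine on $J$;*

*(c) $b=2$, the link is canonical, and $V'^2$ is not a constant multiple of $VV''$ on $J$.*

*For any admissible weights there is $c>0$ such that, for every large $n$, some polynomial $m\in\mathcal H_\infty$ of degree at most $2b+2$ satisfies*
$$|\eta_b(X_i)-\eta(X_i)|\ge c\,h^{2b+2}$$
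*at $cn$ or more of the design points in $T$.*

Part (a) is the classical limit and is included for completeness. The next theorem shows that the pattern $2b+2$ does not continue.

**Theorem 2** *Assume (i) and (ii). For every integer $p\ge2$ there are admissible weights, depending only on the design, $h$, $p$, $g$ and $V$, such that*
$$\sup_{m\in\mathcal H_p}\ \sup_{x\in[0,1]}|\eta_b(x)-\eta(x)|=O(h^p)$$
*with $b=4$. One can take $b=3$ for a canonical link, $b=2$ for the log link with $V(m)\propto m^\nu$ and $1<\nu\le2$, and $b=1$ for an affine link.*

Two more routine facts complete the picture.

**Proposition 1** *Assume (i)–(iii) and fix $b$.*

*(a) For any admissible weights, $\hat\eta_b(x)-\eta_b(x)=O_p\{(nh)^{-1/2}\}$, with probability bounds uniform in $x\in[0,1]$ and $m\in\mathcal H_1$.*

*(b) Some admissible weights give bias $O(h^{2b+2})$, uniformly in $x\in T$ and $m\in\mathcal H_{2b+2}$.*

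All three proofs are in the Appendix.

## 4 Illustrations

Define the *optimal order* after $b$ steps as the supremum of those $p$ for which some admissible weights give bias $O(h^p)$, uniformly in $x\in T$ and $m\in\mathcal H_\infty$.

Examples 2 and 3 have canonical links, and $(V'^2,VV'')$ equals $(1,0)$ and $((1-2m)^2,-2m(1-m))$, respectively. Theorem 1(c) therefore applies to both. An additional step at most doubles the maximal bias, by (S1) in the Appendix. Together with Sect. 3, this gives Table 1.

**Table 1** Optimal order of the bias after $b$ steps, under (i) and (ii)

| Model | $b=0$ | $b=1$ | $b=2$ | $b=3$ | $b\ge4$ |
|---|---|---|---|---|---|
| Gaussian, identity link | 2 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Gamma, log link | 2 | 4 | $\infty$ | $\infty$ | $\infty$ |
| Poisson, log link | 2 | 4 | 6 | $\infty$ | $\infty$ |
| Bernoulli, logit link | 2 | 4 | 6 | $\infty$ | $\infty$ |
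| Any link not affine on $J$ | 2 | 4 | $\ge6$ | $\ge8$ | $\infty$ |

The entries translate into rates of convergence. Put $r_n=n^{-p/(2p+1)}$, and assume (i)–(iii). For an infinite entry and any integer $p\ge2$, the bandwidth $h=n^{-1/(2p+1)}$ gives error $O_p(r_n)$ over $\mathcal H_p$. This is the usual optimal rate (Stone 1980).

For a finite entry $p$ in one of the four named families, no such bandwidth sequence and admissible weights give error $o_p(r_n)$ uniformly over $T$ and $\mathcal H_\infty$. To see this, note that $\hat\eta_b(x)$ uses $O(nh)$ responses. On these responses, two constant means at distance $(nh)^{-1/2}$ have bounded Kullback–Leibler divergence, so they cannot be distinguished consistently. An error $o_p(r_n)$ thus forces $(nh)^{-1/2}=o(r_n)$. Then $h^p/r_n\to\infty$, and Theorem 1 and Proposition 1(a) give a contradiction.

## 5 Concluding remarks

Within admissible weights, the one-step order of Ueki and Fueda (2010) is the best possible for every non-affine link. Nevertheless, the number of steps need not grow with the desired order.

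Three questions remain. First, we do not know whether any model needs the fourth step. For probit regression, our results place the least number of steps that gives every order between two and four. Second, the weights of Theorem 2 use small subsamples, and we have not controlled how the constants grow with $p$. They show what the algorithm can attain asymptotically and are not proposed for small samples. Third, Theorem 1 does not cover weights that depend on the responses, or windows whose widths have different orders of magnitude.

## Appendix: Proofs

### Preliminary

Let $q_k(\eta,y)=\partial^kQ\{g^{-1}(\eta),y\}/\partial\eta^k$. The conditions are as follows.

(i) The functions $g$ and $V$ are infinitely differentiable, $g'>0$, $V>0$ and $g(I)=\mathbb R$. Moreover, $q_2(\eta,y)<0$ whenever $y$ lies in $I$ or is a possible response.

(ii) The design points are distinct, $h\to0$ and $N=nh\to\infty$. There is $c_0>0$ such that, for each fixed $\epsilon>0$ and all large $n$, every subinterval of $[0,1]$ of length $\epsilon h$ contains between $c_0\epsilon N$ and $\epsilon N/c_0$ design points.

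(iii) The fourth moments of the responses are uniformly bounded.

Condition (ii) holds almost surely for an independent sample from a density bounded away from zero and infinity, if $h\to0$ and $nh/\log n\to\infty$.

Define the functions $\xi=1/(g'V)$, $\rho=\xi/g'$ and $\zeta=\xi'/\xi$ on $I$. Then
$$q_1\{g(m),y\}=\xi(m)(y-m),\qquad q_2\{g(m),y\}=-\rho(m)\{1-\zeta(m)(y-m)\}.\tag{1}$$
We also write
$$\Psi(m,z)=-q_1\{g(m)+z,m\}=\rho(m)z+O(z^2).$$

The update is the root of the *score* $\delta\mapsto\sum_iw_{bi}(x)q_1\{\hat\eta_{b-1}(X_i)+\delta,Y_i\}$. For deterministic responses $y_i$ in a fixed compact subset of $I$, three facts hold uniformly in $n$, $x$ and the weights.

- **(S1)** The update lies between the least and the greatest of the residuals $g(y_i)-\eta_{b-1}(X_i)$ that have positive weight. This follows from the sign of $q_1$.
- **(S2)** For bounded $\delta$, the slope of the score lies between two negative constants.
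- **(S3)** The fit is a smooth function of $(y_i)$, and its derivatives of each order are bounded with respect to the maximum norm. This follows from (S2) by implicit differentiation, because the weights are probabilities.

Fix $p\ge2$. Let $\mathcal L$ be the space of real linear forms in $a=(a_1,\ldots,a_{p-1})$, and put $u_t=\sum_{j=1}^{p-1}a_jt^j\in\mathcal L$. Given an integer $L$, label the ordered design points cyclically by $1,\ldots,L$. Any other point takes the label of a nearest design point.

**Lemma 1** *There is an open ball $\mathcal M\subset\mathcal L$, centred at $\int_0^1u_t\,dt$ and depending only on $p$, with the following property for fixed $L$ and large $n$. Take a subinterval of $[0,1]$ of length between $h/2$ and $2h$, and rescale it to $[0,1]$. For every label and every $y\in\mathcal M$, its design points $t_i$ with that label carry probability weights $w_i=O(1/N)$ such that $\sum_iw_iu_{t_i}=y$.*

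*Proof* Split the interval into $k$ equal parts. Share mass $1/k$ equally among the points of the given label in each part, obtaining masses $\nu_i=O(1/N)$. The matrix $(\sum_i\nu_it_i^{j+l})_{0\le j,l<p}$ is within $O(1/k)$ of the invertible matrix $(\int_0^1t^{j+l}dt)$. If $k$ is large and $\mathcal M$ is small, the $p$ moment equations therefore have a solution $w_i=\nu_i\{1+R(t_i)\}$, where $R$ is a polynomial of degree less than $p$ with $|R|\le1$ on $[0,1]$. $\square$

### Proof of Theorem 1

Put $p=2b+2$ and suppose that the assertion fails. We show that, in a limit, the bias before the last step must be locally constant as in Sect. 2.3. We then show that this is algebraically impossible.

**Local expansions.** Choose a compact interval $J_0$ in the interior of $J$ on which the hypothesis on $g$ or $V$ still holds. For a polynomial $m$, write
$$m(x+ht)=P(t)=\sum_{j=0}^pa_jt^j,\qquad a_j=\theta_jh^j.$$
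In this proof the variables are $a_1,\ldots,a_p$. Give the monomial $a^\alpha$ the *grade* $\sum_jj\alpha_j$. A *series* is a polynomial in these variables with coefficients in $C^\infty(J_0)$, regarded as functions of $a_0$. Terms of grade above $p$ are discarded.

By (S3), the bias at $x$ after any given step equals a series plus $O(h^{p+1})$. These series have no term of grade zero. By the Arzelà–Ascoli theorem, they lie in a fixed compact metrizable set.

Moving the centre from $x$ to $x+h\tau$ replaces $P$ by $P(\tau+\cdot)$. On series this substitution is $e^{\tau D}$, where
$$D=\sum_{j=0}^{p-1}(j+1)a_{j+1}\frac{\partial}{\partial a_j}.$$
The operator $D$ raises the grade by one.

Put $\tau_i=(X_i-x)/h$. By (ii), admissible weights satisfy
$$\sum_{i:\tau_i\in\Delta}w_i(x)\le M|\Delta|/c_0,\qquad \sum_iw_i(x)\tau_i^2\ge c_1>0\tag{2}$$
for each fixed interval $\Delta$ and all large $n$. The second inequality follows from the first.

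Draw $m$ uniformly from the polynomials of degree at most $p$ in $\mathcal H_\infty$. Independently, draw $x$ uniformly from the design points in $T$. Since the assertion fails, along a subsequence
$$h^{-p}\{\eta_b(x)-\eta(x)\}\to0\quad\text{in probability.}\tag{3}$$
The map $m\mapsto(\theta_0,\ldots,\theta_p)$ preserves volume, and its image contains a fixed box $J_0\times[-\epsilon,\epsilon]^p$. Hence (3) also holds with $\theta$ uniform on this box.

For polynomials of bounded degree, convergence in measure on a box implies convergence of the coefficients. If $b=0$, the coefficient of $a_2$ in the bias is $g'(a_0)\sum_iw_{0i}(x)\tau_i^2$. Then (2) contradicts (3), which proves (a).

Now let $b\ge1$, and let $F_x$ be the series of $\eta_{b-1}(x)-\eta(x)$. Up to $O(h^{p+1})$, the series
$$\Sigma_x=\sum_iw_{bi}(x)\Psi\{P(\tau_i),\,e^{\tau_iD}F_{X_i}-F_x\}$$
is minus the score at $\delta=\eta(x)-\eta_{b-1}(x)$. By (S2) and (3), $h^{-p}\Sigma_x\to0$ in probability. The coefficients of $\Sigma_x$ therefore tend to zero in probability over $(x,a_0)$. They are bounded, so their $L^1(J_0)$ norms tend to zero on average over $x$.

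**A stationary limit.** Run the Markov chain on the design points that moves from $x$ to $X_i$ with probability $w_{bi}(x)$. Start it uniformly on the design points in the middle half of $T$. The transition matrix has bounded column sums. After $k<|T|/(4h)$ moves, the law of the chain thus has density at most $c_2^{k+1}$ with respect to the uniform law on the design points in $T$, for a constant $c_2$.

Take $k$ uniform on $\{0,\ldots,K_n-1\}$, and let $x$ and $x^+=x+h\tau$ be the positions at times $k$ and $k+1$. If $K_n\to\infty$ slowly enough, the expected $L^1(J_0)$ norms of the coefficients of $\Sigma_x$ still tend to zero. The laws of $x$ and $x^+$ differ by at most $1/K_n$ in total variation.

By compactness, $(F_x,\tau,F_{x^+})$ has a subsequential limit in law, say $(F,\tau,F^+)$. The series $F$ and $F^+$ have the same law. Testing against continuous functions of $F$ and of $a_0$ gives
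$$E[\Psi\{P(\tau),Z\}\mid F]=0,\qquad Z=e^{\tau D}F^+-F.\tag{4}$$
The first inequality in (2) also passes to the limit, so the conditional law of $\tau$ given $F$ has a density.

**Lemma 2** *Suppose that $F$ and $F^+$ have the same law and satisfy (4). If $F$ almost surely has a nonzero term of grade at most $p-2$, then $Z=0$ almost surely.*

*Proof* We use one observation repeatedly. If $\phi$ is bounded and $E\{\phi(F^+)\mid F\}=\phi(F)$, then
$$E\{\phi(F^+)-\phi(F)\}^2=E\phi(F^+)^2-E\phi(F)^2=0.\tag{5}$$
Conditioning on the common value $\phi(F)=\phi(F^+)$ preserves the hypotheses, so we may then treat this value as nonrandom. For series we apply the observation to each coefficient at each rational $a_0$.

Let a numerical subscript denote the component of that grade. If $F$ and $F^+$ vanish below grade $k$, then grade $k$ of (4), together with (5), gives $F_k^+=F_k$. Conditioning successively, we may assume that both series have the same nonrandom first nonzero component $F_r$, where $1\le r\le p-2$.

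Let $a_j$ be the variable of highest index in $F_r$. Then $DF_r$ involves $a_{j+1}$ but not $a_{j+2}$, whereas $D^2F_r$ involves $a_{j+2}$. In particular, $DF_r\ne0$. Choose a continuous linear functional $\Lambda$ with $\Lambda(DF_r)=1$, and write
$$F_{r+1}=\chi DF_r+R,\qquad \chi=\Lambda(F_{r+1}).$$
Define $\chi^+$ and $R^+$ in the same way from $F^+$, and put $\sigma=\tau+\chi^+-\chi$. Here $\chi$ plays the role of the corrector in martingale approximation (cf. Kipnis and Varadhan 1986).

Grade $r+1$ of (4) says that
$$Z_{r+1}=\sigma DF_r+R^+-R$$
has conditional mean zero. Applying $\Lambda$ gives $E(\sigma\mid F)=0$. Then (5) gives $R^+=R$, and we may take $R$ to be nonrandom.

The series $Z^2$ has no term of grade below $2r+2$. Grade $r+2$ of (4) therefore gives
$$E\{\rho(a_0)Z_{r+2}+\rho'(a_0)a_1\tau Z_{r+1}\}=0,$$
where
$$Z_{r+2}=F^+_{r+2}-F_{r+2}+\tau DR+(\tau\chi^++\tau^2/2)D^2F_r .$$
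We have $E\tau=E\sigma=0$ and
$$E(2\tau\chi^++\tau^2)=E\{(\chi+\sigma)^2-(\chi^+)^2\}=E\sigma^2.$$
Consequently,
$$\tfrac12E(\sigma^2)\,\rho(a_0)D^2F_r+E(\tau\sigma)\,\rho'(a_0)a_1DF_r=0 .$$
Only the first term involves $a_{j+2}$. Hence $\sigma=0$, that is, $\tau=\chi-\chi^+$.

Put $\tilde F=e^{-\chi D}F$ and $\tilde F^+=e^{-\chi^+D}F^+$, so that $Z=e^{\chi D}(\tilde F^+-\tilde F)$. If $\tilde F^+-\tilde F$ vanishes below grade $k$, then grade $k$ of (4) gives $E(\tilde F_k^+\mid F)=\tilde F_k$. By (5), the difference vanishes in grade $k$ as well. Induction on $k$ gives $Z=0$. $\square$

It remains to check the grade hypothesis of Lemma 2, and to show that $e^{\tau D}F^+=F$ leaves only finitely many values of $\tau$ for each $F$. This will contradict the existence of a conditional density.

**One step.** From now on, set $a_3=\cdots=a_p=0$, and put $u(t)=a_1t+a_2t^2$. Before passing to the limit, define the linear forms
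$$U=u(\tau),\qquad A=\sum_iw_{0i}(x^+)u(\tau_i).$$
At $(a_1,a_2)=(-2\tau,1)$, the form $A-U$ is at least $c_1$, by (2). For $b=1$, through degree two in $(a_1,a_2)$,
$$e^{\tau D}F_{x^+}=g'(a_0)(A-U)+\tfrac12g''(a_0)(A^2-U^2).\tag{6}$$
All these terms have grade at most $4=p$.

The coefficients of $A$ are bounded. By compactness, $e^{\tau D}F^+$ therefore also has a representation (6) with $A-U\ne0$. The same holds for $F$ with $\tau=0$, so $F$ has a nonzero term of grade at most two. Lemma 2 gives $e^{\tau D}F^+=F$.

Since $g''\not\equiv0$ on $J_0$, the series $F$ determines both $A-U\neq0$ and $A^2-U^2$. It thus determines $U$, and hence $\tau$. This proves (b).

**Two steps.** Let $b=2$. Let $A_i$ be the form $A$ computed at $X_i$ instead of $x^+$, and put
$$B=\sum_iw_{1i}(x^+)u(\tau_i),\qquad C=\sum_iw_{1i}(x^+)A_i .$$
As before, $B-U$ is bounded away from zero. Define
$$\Gamma(z)=\{g(a_0+z)-g(a_0)\}/g'(a_0).\tag{7}$$
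For a canonical link, $\xi$ is constant. By (1), the bias after one step is then $g'(a_0)\{\Gamma(A)+d-\Gamma(U)\}$, where
$$\sum_iw_{1i}(x^+)\Gamma^{-1}\{\Gamma(A_i)+d\}=B .$$
With $\lambda=(V'/V)(a_0)$ and $\kappa=(V''/V)(a_0)$, we have
$$\Gamma(z)=\lambda^{-1}\log(1+\lambda z)-\kappa z^3/6+O(z^4),$$
interpreted by continuity at $\lambda=0$.

If only the logarithm were present, the solution would be $e^{\lambda d}=(1+\lambda B)/(1+\lambda C)$. Hence, through degree three,
$$\frac{e^{\tau D}F_{x^+}}{g'(a_0)}=S_1-\frac\lambda2S_2+\frac{\lambda^2}3S_3+\kappa W,\qquad S_k=A^k+B^k-C^k-U^k.\tag{8}$$
Here the cubic form $W$ does not depend on $a_0$; it is given by
$$6W=U^3-A^3-\sum_iw_{1i}(x^+)\{(A_i+B-C)^3-A_i^3\}.$$
All terms in (8) have grade at most $6=p$. By compactness, a representation (8) with $(A-U)(B-U)\neq0$ holds for $e^{\tau D}F^+$, and for $F$ with $\tau=0$.

By hypothesis, $\lambda^2$ is not a constant multiple of $\kappa$ on $J_0$. The left side of (8) therefore determines $S_1,S_2,S_3$. These in turn determine the forms $\gamma_1,\gamma_2,\gamma_3$ in
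$$\frac{(1+Az)(1+Bz)}{(1+Cz)(1+Uz)}=1+\gamma_1z+\gamma_2z^2+\gamma_3z^3+\cdots .$$
Multiplying by the denominator and comparing coefficients gives $\gamma_1=A+B-C-U$ and
$$(A-U)(B-U)=\gamma_2+C\gamma_1,\qquad \gamma_3+(C+U)\gamma_2+CU\gamma_1=0.\tag{9}$$
The first identity excludes $S_1=S_2=0$. Thus $F$ has a nonzero term of grade at most four, and Lemma 2 gives $e^{\tau D}F^+=F$.

Given $F$, the forms $\gamma_1,\gamma_2,\gamma_3$ are now fixed. We use unique factorization in $\mathbb R[a_1,a_2]$.

Suppose first that $\gamma_1\ne0$. By (9),
$$(A-U)(B-U)(\gamma_2+U\gamma_1)=\gamma_2^2-\gamma_1\gamma_3 .$$
If the right side is zero, then $U=-\gamma_2/\gamma_1$. Otherwise $\gamma_2+U\gamma_1$ is proportional to one of finitely many quadratic divisors of the right side. The affine map $U\mapsto\gamma_2+U\gamma_1$ is injective, so $U$ lies on one of finitely many lines in the plane of linear forms.

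Suppose next that $\gamma_1=0$. Then $\gamma_2=(A-U)(B-U)\neq0$ and $A+B=-\gamma_3/\gamma_2$. Fix a factorization $\gamma_2=\ell_1\ell_2$ into real linear forms. For some real $s\ne0$,
$$2U=-\gamma_3/\gamma_2-s\ell_1-s^{-1}\ell_2 .$$
So $U$ lies on a fixed hyperbola or line.

The coefficient vector of $U$ is $(\tau,\tau^2)$, and a parabola meets each of these curves in finitely many points. Only finitely many values of $\tau$ remain, which proves (c). $\square$

### Proof of Theorem 2

Cut $[0,1]$ into $\lceil1/h\rceil$ equal *blocks*. The weights at $x$ will be supported in the block of $x$. In the rescaled coordinate $t\in[0,1]$ of a block,
$$m=a_0+u_t+O(h^p),\qquad a=(a_1,\ldots,a_{p-1})=O(h).$$
By (S3), we may assume that $m=a_0+u_t$. We may also neglect terms of degree $p$ or more in $a$ in every fit.

Each block will be divided into a fixed number of equal *cells*. It suffices to make the bias constant, up to $O(h^p)$, on each set of points that share a cell and a label. Equal weights on these sets are admissible, and by (S1) one further step then leaves bias $O(h^p)$.

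For an affine link, apply Lemma 1 with $y=\int_0^1u_s\,ds+u_t-u_{t_0}$, where $t_0$ is the left end of the cell containing $t$. For short cells, $y\in\mathcal M$. The initial bias is then constant on cells, so $b=1$ suffices. We turn to general links.

**A finite-dimensional space of fits.** A *jet* is a polynomial in $a$, modulo terms of degree at least $p$, whose coefficients are smooth functions of $a_0\in I$. All spans are over $\mathbb R$, and a product of spaces means the span of the products. We often use the fact that the values of a polynomial map span the same space as its coefficients.

For a jet $z$ without constant term, write
$$\xi[z]=\xi(a_0+z)/\xi(a_0),\qquad \rho[z]=\rho(a_0+z)/\rho(a_0).$$
Let $\mathcal X$ be the span of the $\xi[u]$ with $u\in\mathcal L$. Let $\mathcal R$ be the algebra generated by all $\xi[u]$ and $\rho[u]$ with $u\in\mathcal L$. Equivalently, $\mathcal R$ is generated by
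$$(\xi^{(k)}/\xi)(a_0)\,a^\alpha,\qquad(\rho^{(k)}/\rho)(a_0)\,a^\alpha,\qquad |\alpha|=k\ge0 .$$
This algebra is finite-dimensional. Each element is a real constant plus a nilpotent, and is invertible in $\mathcal R$ if the constant is nonzero.

Put $\mathcal A=\mathcal L\mathcal R$. For $z\in\mathcal A$, Taylor expansion shows that $\xi[z],\rho[z]\in\mathcal R$. Differentiating $\xi[z+sy]$ in $s$ also gives $y\zeta(a_0+z)\in\mathcal R$ for $y,z\in\mathcal A$.

The function (7) satisfies $\Gamma(z)=z\int_0^1\xi[sz]/\rho[sz]\,ds$, so it maps $\mathcal A$ into itself. The iteration $z\leftarrow z+e-\Gamma(z)$ fixes one more degree each time. Hence $\Gamma^{-1}$ is also a polynomial map of $\mathcal A$ into itself.

Represent the fit $g(a_0)+g'(a_0)e$ by $e$, and the response $a_0+y$ by $y$. With $z=\Gamma^{-1}(e)$, put
$$G(e,y)=\xi[z](y-z),\qquad H(e,y)=\rho[z]\{1-\zeta(a_0+z)(y-z)\}.$$
By (1), $G=q_1/\xi(a_0)$ and $H=-\partial G/\partial e$. These are polynomial maps from $\mathcal A\times\mathcal L$ into $\mathcal A$ and $\mathcal R$, respectively.

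Take finitely many $e_j\in\mathcal A$, $y_j\in\mathcal L$ and real $\pi_j$ with $\sum_j\pi_j=1$. Consider the equation
$$\sum_j\pi_jG(e_j+d,y_j)=0 .\tag{10}$$
Since $G(e,y)$ equals $y-e$ plus higher-order terms, the iteration $d\leftarrow d+\sum_j\pi_jG(e_j+d,y_j)$ again fixes one more degree each time. Thus (10) has a unique solution $d$ without constant term. This solution lies in $\mathcal A$ and is polynomial in $(\pi_j,e_j,y_j)$.

**Attainable fits.** Let $\mathcal F_0=\{\Gamma(u):u\in\mathcal M\}$. Let $\mathcal F_{k+1}$ consist of all $e+d$, where $d$ solves (10) and
$$e,e_j\in\mathcal F_k,\qquad y_j\in\mathcal M,\qquad \pi_j\ge0.$$
These sets increase with $k$, because $G\{\Gamma(u),u\}=0$.

Any finite subset of $\mathcal F_k$ can be realized after $k$ steps, each member being the fit of some label. Moreover, this can be done with admissible weights that depend on $x$ only through its block and label. For $k=0$ this is Lemma 1.

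For the induction, first realize the finitely many fits $e,e_j$ that are needed, duplicating labels where necessary. A label with fit $e$ then places total weight $\pi_j$ on a label with fit $e_j$, distributed by Lemma 1 so as to represent $y_j$. Within a block the fit is constant on each label, and $q_1$ is affine in the response. The score equation is therefore (10). The number of labels does not depend on $n$.

Let $\mathcal S_k$ be the span of the $G(e,y)$ with $e\in\mathcal F_k$ and $y\in\mathcal M$.

**Lemma 3** *If $\mathcal S_k=\mathcal A$, then $k+2$ steps give bias $O(h^p)$.*

*Proof* Choose $(e_j,y_j)\in\mathcal F_k\times\mathcal M$, $1\le j\le l$, such that the $G(e_j,y_j)$ form a basis of $\mathcal A$. Add a pair $(e_0,y_0)=(\Gamma(u),u)$ with $u\in\mathcal M$, for which $G=0$. For small $d\in\mathcal A$, the $l+1$ points $G(e_j+d,y_j)$ are the vertices of a nondegenerate simplex.

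Take $\pi_1=\cdots=\pi_l=\epsilon$ and $\pi_0=1-l\epsilon$. The solution $d_*$ of (10) tends to zero with $\epsilon$. For a small fixed $\epsilon>0$, the origin is thus interior to the simplex at $d=d_*$. It remains interior for $d$ near $d_*$. Hence every $d\in\mathcal A$ near $d_*$ solves (10) for some probability vector $\pi$.

Realize $e_0,\ldots,e_l$ after $k$ steps. At step $k+1$, give a point $t$ in a cell with left end $t_0$ the update
$$d=d_*+\Gamma(u_t)-\Gamma(u_{t_0}).$$
This is possible when the cells are short enough. The true value $\eta$ at $t$ is represented by $\Gamma(u_t)$, and the previous fit depends only on the label. Up to $O(h^p)$, the new bias therefore depends only on the cell and the label. Step $k+2$ removes it. $\square$

**Spanning the space.** Define $\bar{\mathcal F}_k$ like $\mathcal F_k$, but with $\mathcal L$ in place of $\mathcal M$ and with $\pi_j$ of either sign. Every member of $\bar{\mathcal F}_k$ is a value of a polynomial map on an affine space of parameters. On a nonempty open subset of that space, the map takes values in $\mathcal F_k$. A linear functional that annihilates $G$ on $\mathcal F_k\times\mathcal M$ therefore annihilates it on $\bar{\mathcal F}_k\times\mathcal L$. We may thus compute $\mathcal S_k$ from the larger sets. In particular, $\mathcal S_0=\mathcal L\mathcal X$.

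Let $\mathcal P_k$ be the span of the pairs $(G(e,y),H(e,y))$ over $\bar{\mathcal F}_k\times\mathcal L$. Put
$$\mathcal N_k=\{v:(0,v)\in\mathcal P_k\},$$
and let $\mathcal R_k\subset\mathcal R$ be the algebra generated by $\mathcal N_k$. Evaluating at $(\Gamma(u),u)$ and $(\Gamma(u),u+y)$ shows that, for $u,y\in\mathcal L$,
$$\rho[u]\in\mathcal N_0,\qquad \big(y\xi[u],\,-y\rho[u]\zeta(a_0+u)\big)\in\mathcal P_0.\tag{11}$$

With $\omega=(\zeta+\rho'/\rho)(a_0)$, we claim that
$$(-s,\omega s)\in\mathcal P_{k+1}\quad\text{for all }s\in\mathcal L\mathcal X\mathcal R_k.\tag{12}$$
Take $v\in\mathcal N_k$ with constant term one, and write $(0,v)=\sum_j\pi_j(G,H)(e_j,y_j)$. Since $H$ has constant term one, $\sum_j\pi_j=1$. Add
$$\epsilon\,[G\{\Gamma(u)+d,u+y\}-G\{\Gamma(u)+d,u\}]$$
to the left side of (10). The solution $d(\epsilon)$ belongs to $\bar{\mathcal F}_{k+1}$, because $0\in\bar{\mathcal F}_k$. It satisfies $d(0)=0$ and $d'(0)=y\xi[u]/v$. Differentiating $(G,H)\{d(\epsilon),0\}$ at zero gives (12) for $s=y\xi[u]/v$.

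Let $\mathcal N_k^0$ consist of the elements of $\mathcal N_k$ without constant term, and let $(v_i)$ be a basis of it. Taking $v=1-\sum_it_iv_i$ and extracting coefficients in $(t_i)$ shows that the elements $1/v$ span $\mathcal R_k$. This proves (12), and hence
$$\mathcal S_{k+1}\supset\mathcal L\mathcal X\mathcal R_k.\tag{13}$$

*Log link with $V\propto m^\nu$, $1<\nu\le2$.* Here $\xi\propto m^{1-\nu}$ and $\rho\propto m^{2-\nu}$, and no derivative of $\xi$ vanishes. Both $\mathcal X$ and $\mathcal R$ therefore consist of all truncated real polynomials in $a/a_0$. Thus $\mathcal S_0=\mathcal A$, and two steps suffice.

*Canonical link.* Here $\xi$ is constant, so (11) gives $\mathcal R_0=\mathcal R$. By (13), $\mathcal S_1=\mathcal A$, and three steps suffice.

*General case.* Add the pair in (11) to the pair in (12) with $k=0$ and $s=y\xi[u]$. This gives
$$y\omega\xi[u]-y\rho[u]\zeta(a_0+u)\in\mathcal N_1^0 .$$
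Work modulo the ideal $\mathcal N_1^0\mathcal R$ of $\mathcal R$. By (11), $\rho[u]\equiv1$, and differentiation gives $y(\rho'/\rho)(a_0)\equiv0$. The last display then becomes
$$y\zeta(a_0+u)\equiv y\zeta(a_0)\xi[u].$$
It follows that
$$\frac{d}{dt}\frac1{\xi[tu]}=-\frac{u\zeta(a_0+tu)}{\xi[tu]}\equiv-\zeta(a_0)u,$$
and integration gives $\xi[u]\equiv\{1-\zeta(a_0)u\}^{-1}$.

The quotient algebra is therefore generated by the $\zeta(a_0)a_j$. Extracting coefficients in $u$ shows that it is spanned by the $\xi[u]$. Thus
$$\mathcal R=\mathcal X+\mathcal N_1^0\mathcal R.$$
Substitute this identity into itself repeatedly. Since $(\mathcal N_1^0)^p=0$, we obtain $\mathcal R=\mathcal X\mathcal R_1$. By (13), $\mathcal S_2=\mathcal A$, and four steps suffice. $\square$

### Proof of Proposition 1

**Stochastic error.** The estimate $\hat\eta_b(x)$ involves $O(N)$ responses and fits at $O(N)$ points $z$. At step $j\geq1$, let $\delta_j(z)$ be the noise-free update. For $k=1,2$, let $\Delta_k(z)$ be the centred version of
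$$\sum_iw_{ji}(z)\,q_k\{\eta_{j-1}(X_i)+\delta_j(z),Y_i\}.$$
For $k=1$ this sum already has mean zero. Each $q_k$ is affine in $y$, so (iii) gives $E\Delta_k^2=O(N^{-1})$ and $E\Delta_k^4=O(N^{-2})$. Over the relevant points, the maximum of $|\Delta_k|$ is thus $o_p(1)$. Its root mean square and its value at $x$ are $O_p(N^{-1/2})$.

The same three bounds hold for $\hat\eta_0-\eta_0$, by the same moment calculation. Suppose that they hold for $\hat\eta_{j-1}-\eta_{j-1}$. By Taylor expansion and the Cauchy–Schwarz inequality, the score at $\delta_j(z)+s$ equals
$$\Delta_1(z)-s\{c(z)-\Delta_2(z)\}+O_p(s^2+N^{-1/2}),$$
uniformly in $z$ and $|s|\le1$. Here $c(z)$ is bounded below by a positive constant, by (S2).

With probability tending to one, each score therefore has a root, unique by (i). The roots satisfy
$$|s|\le O_p(1)\{|\Delta_1(z)|+N^{-1/2}\},$$
with a common factor $O_p(1)$. This gives the three bounds at step $j$, and (a) follows by induction.

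**Bias.** Let $p=2b+2$. First run the noise-free algorithm with integrals over $[x-h,x+h]$ in place of sums, for $x$ in a neighbourhood of $T$. Its bias $\varepsilon_j(x,h)$ satisfies $\varepsilon_0=O(h^2)$ and
$$\int_{-1}^1\Psi\{m(x+ht),\,\varepsilon_{j-1}(x+ht,h)-\varepsilon_{j-1}(x,h)+\varepsilon_j(x,h)\}\,dt=0.\tag{14}$$
By the implicit function theorem, $\varepsilon_j$ is $C^p$ in $(x,h)$ with uniformly bounded derivatives. It is also even in $h$.

Suppose that $\varepsilon_{j-1}=O(h^{2j})$ with $j\le b$. Taylor expansion in $h$ gives $\partial_x\varepsilon_{j-1}=O(h^{2j})$. By (14), $\varepsilon_j=O(h^{2j+1})$, and evenness improves this to $O(h^{2j+2})$. Hence $\varepsilon_b=O(h^p)$.

For $x\in[h,1-h]$, use Lemma 1 to choose weights that match the moments of degree less than $p$ of the uniform law on $[x-h,x+h]$. Elsewhere use equal weights within distance $h$. The initial integrand $m(x+ht)$ and the integrand in (14) have $p$th derivatives $O(h^p)$ in $t$. Replacing integrals by these weighted sums therefore changes each equation by $O(h^p)$. By (S2) and induction, $\eta_j-\eta=\varepsilon_j+O(h^p)$, which proves (b). $\square$
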